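# WHAT A GLOBAL WORKSPACE IS WORTH: A SHARP DEPTH–MEMORY LAW FOR TRANSDUCTIVE GNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Global workspaces and virtual nodes are added to Graph Neural Networks (GNNs) so that test nodes can use information from beyond their receptive field. We determine how much memory replaces a hop of message passing, on the degree-regular block model with any number of balanced classes. Our main result is a PAC-Bayesian ceiling on accuracy. It allows unlimited width, unique node identifiers, and a memory written by an agent who knows the whole graph and every label. Let $\theta$ be the Kesten–Stigum ratio. If $\theta>1$, beating chance by a small constant with $L$ layers takes $\theta^{-L+o(L)}$ bits per node. Storing the labels of arbitrary nodes attains this rate, and for two classes it is optimal up to a constant factor. If $\theta<1$, an advantage $\epsilon$ takes $\Theta(\epsilon^2)$ bits per node at every depth. Message passing then saves at most a constant factor over storing the predictions, even on models where exhaustive search beats chance with a vanishing fraction of labels.

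## 1 INTRODUCTION

Sun et al. (2024) relate transductive generalization to the *$L$-hop interplay* between training and test nodes. To raise this interplay without adding layers, they write selected embeddings into a global workspace that every node reads. Their analysis of the workspace omits the attention mechanism, because the selection depends on the data. This leaves the design's central question open: can a small, well-chosen summary of the graph do the work of many nearby training nodes?

Classical results on block models treat side information that is independent across nodes (Table 1). A workspace is not of this kind. It can hold a spectral embedding, the output of an exponential-time search, or a code that each node decodes using its neighborhood.

Table 1: Results on helping local predictors.

| Works | Help considered | Conclusion |
|---|---|---|
| Janson & Mossel (2004) | independent, very noisy labels deep in a tree | useless when $\theta<1$ |
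| Sun et al. (2024) | stored node features, no attention | bound on the train–test gap |
| Baranwal (2026) | independent features, two classes | value of depth for one classifier |
| Shirzad & Sutherland (2026) | shared memory | can be absorbed into the weights |
| This paper | any function of the graph and all labels | matching bounds on its size |

**Theory perspective:** we prove that accuracy exceeds chance by at most a constant times $\mathcal I_L\sqrt{\mathrm{KL}/n}$. Here KL measures the information in the predictor, and $\mathcal I_L$ is an interplay discounted by the decay of label correlations. A bounded-differences argument gives the size of the receptive field in place of $\mathcal I_L$, and so cannot see the threshold.

**Technical perspective:** we first reduce rules that depend arbitrarily on node identifiers to an entropy problem on the infinite tree. We then show that cheap information cannot concentrate on a small set of nodes. This keeps inference in the linear regime, even for models where nonlinear inference beats the Kesten–Stigum threshold.

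We obtain three results.

**1) A general bound.** Theorem 1 covers weights, workspace, training labels and positional encodings together.

**2) A sharp law.** Theorem 2 gives the memory needed on both sides of the threshold.

**3) A separation.** Proposition 1 gives models whose labels can be inferred better than chance, yet need linearly many stored bits uniformly in depth.

## 2 ACCURACY BOUND VIA PAC-BAYESIAN ANALYSIS

### 2.1 PROBLEM SETUP AND PRELIMINARIES

**The graph.** Fix $K\ge2$, $d\ge3$ and a symmetric stochastic $K\times K$ matrix $P$ with positive entries. Let $\lambda$ be the largest modulus of a nontrivial eigenvalue of $P$, and put
$$b=d-1,\qquad\theta=b\lambda^2.$$
Both homophily and heterophily are allowed.

We use the degree-regular block model of Banks et al. (2021), in configuration form. Each of the nodes $1,\dots,n$, with $n$ even, has $d$ half-edges. The pairing $G$ of the half-edges and the labels $\sigma\in[K]^n$ are jointly uniform subject to two constraints. Each class has $n/K$ nodes, and $dnP(s,s')/K$ oriented edges lead from class $s$ to class $s'$. These counts are rounded by $O(1)$ where necessary.

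**Predictors.** The *view* of a node is its tree of non-backtracking walks of length at most $L$, with each tree vertex marked by its node index. A *depth-$L$ rule* $f$ is any map from views to $[K]$. Its accuracy $\operatorname{acc}(f)$ is the fraction of nodes it labels correctly. With $m$ training nodes, test accuracy differs from this by at most $m/n$.

Consider an $L$-layer GNN that reads and writes a workspace any number of times. Once its weights, input tables and successive workspace contents are fixed, it is a depth-$L$ rule. Shirzad & Sutherland (2026) make the same observation. Training and running the network therefore amounts to choosing a rule from the data.

### 2.2 THE DEPTH-AWARE PAC-BAYESIAN BOUND

There are about $b^r$ nodes at distance $r$ from a given node, and label correlations at that distance are at most $\lambda^r$.

**Definition 1 (Discounted $L$-hop interplay).** *For $\vartheta\ge0$, let $\mathcal I_L(\vartheta)=\sum_{r=0}^L\vartheta^{r/2}$. In particular, $\mathcal I_L(\theta)=\sum_{r=0}^L\lambda^r\sqrt{b^r}$.*

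**Theorem 1 (PAC-Bayesian ceiling).** *Let $\vartheta>\theta$; if $K=2$, $\vartheta=\theta$ is also allowed. There is a constant $C=C(d,P,\vartheta)$ with the following property. For every $L\ge1$, every prior $\Pi_0$ on depth-$L$ rules and every $\beta\in(0,1)$, with probability at least $1-\beta$, all posteriors $\Pi$ satisfy*
$$\mathbb E_{f\sim\Pi}\operatorname{acc}(f)\le\frac1K+C\,\mathcal I_L(\vartheta)\sqrt{\frac{\mathrm{KL}(\Pi\|\Pi_0)+\ln(1/\beta)}{n}}+o(1).\tag{1}$$
*Also, every random rule $F$, however it depends on $(G,\sigma)$, satisfies*
$$\mathbb E\operatorname{acc}(F)\le\frac1K+C\,\mathcal I_L(\vartheta)\sqrt{I(F;G,\sigma)/n}+o(1).\tag{2}$$
*The terms $o(1)$ vanish as $n\to\infty$ and depend only on $n,L,d,P,\vartheta$.*

The proof is in Appendix B. It has two parts: 1) passing from the graph to invariant processes on the tree, and 2) bounding the growth of information per hop for every such process.

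**Reading the bound.** Suppose that weights, workspace contents and positional encodings occupy $M$ bits in total. Suppose also that the $m$ training nodes are chosen independently of the data. Finally, let each node have a feature drawn independently given its label, carrying $\iota$ nats about it. Then
$$I(F;G,\sigma)\le M\ln2+m\ln K+n\iota+o(n).$$
No assumption on the optimizer or the attention mechanism is needed.

## 3 SIZING THE GRAPH GLOBAL WORKSPACE

**Intuition.** Every node can read a broadcast message, but it must still work out how that message relates to its own label. Its view is its only means of doing so.

Let $\delta^*(L,\epsilon)$ be the infimum of all $\delta$ for which there are families $\mathcal F_n$ of at most $2^{\delta n}$ depth-$L$ rules with
$$\liminf_{n}\ \mathbb E\max_{f\in\mathcal F_n}\operatorname{acc}(f)\ge\frac1K+\epsilon.$$
This is the least memory per node, for the best architecture and an omniscient writer.

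**Theorem 2 (Depth–memory law).** *Suppose $\theta\neq1$. There are $c,C,\epsilon_0>0$, depending only on $d$ and $P$, such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) If $\theta<1$, then $c\epsilon^2\le\delta^*(L,\epsilon)\le C\epsilon^2$ for every $L$. The upper bound needs no message passing.*

*(b) If $\theta>1$, then $\delta^*(L,\epsilon)=\theta^{-L+o(L)}$ as $L\to\infty$. For $K=2$,*
$$c\epsilon^2\theta^{-L}\le\delta^*(L,\epsilon)\le C\theta^{-L}.$$
*The upper bounds are attained by storing the labels of any fixed $\lceil\theta^{-L}n\rceil$ nodes.*

Above the threshold, one layer is thus worth a factor $\theta$ of memory, and no selection of crucial nodes improves this exponent. Below it, the barrier holds even when the graph does contain the information.

**Proposition 1 (Separation).** *Let $d=9$ and $P=\frac13I+\frac{2}{3K}\mathbf 1\mathbf 1^\top$, so that $\theta=8/9$. For every sufficiently large fixed $K$, exhaustive search with any $m\to\infty$ random training labels beats chance by a constant. Matching it with a depth-$L$ rule takes $\Omega(n)$ bits, with a constant independent of $L$.*

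Both statements are proved in Appendix C.

## 4 CONCLUSION AND FURTHER DISCUSSION

The Kesten–Stigum ratio sets the exchange rate between depth and global memory, whatever the memory contains.

**Limitations.** We let $n\to\infty$ at fixed $L$, although the constants are uniform in $L$. The graph is regular and the classes are balanced. Features are charged by their information content, so the bound is vacuous when they are strong. We do not determine the rate at $\theta=1$, or whether the $o(L)$ term is needed for $K\ge3$.

# A RELATED WORKS

**Global memory in GNNs.** Cai et al. (2023) study the approximation of attention by virtual nodes, and Loukas (2020) proves depth–width lower bounds. Our bounds leave width unrestricted and count only information about the instance.

**Block models with side information.** The ratio $\theta$ and the estimator in Theorem 2(b) go back to Kesten & Stigum (1966). Evans et al. (2000) bound information flow for two classes. With many classes, reconstruction is possible below the threshold (Mossel, 2001), but not from sufficiently noisy independent observations (Janson & Mossel, 2004). The latter is the closest predecessor of Theorem 2(a). Kanade et al. (2016) and Mossel & Xu (2016) study local algorithms with independently revealed or noisy labels. We replace independence by an information budget.

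**Entropy on trees.** The functional $\Sigma$ below appears in Bowen (2010), Backhausz & Szegedy (2014) and Bordenave & Caputo (2015). The usual counting arguments for it need few local types, whereas identifiers make all views distinct. Our reduction uses the scheme of Aizenman et al. (2003), vertex removal as in Dembo et al. (2014), and pinning (Montanari, 2008). The chain-rule expansions are in the spirit of Seward (2014), and Lemma 2(iv) adapts an idea of Csóka et al. (2020). The comparison law in B.2 is a blackboard protocol, as in Braverman et al. (2016).

# B PROOFS IN SECTION 2

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\pi$ is uniform on $[K]$. Besides basic information inequalities, we use two facts.

- **Burkholder–Davis–Gundy (BDG).** For a martingale $M$ in $\mathbb R^K$ with $M_0=0$ and an integer $k\ge1$, the quantities $\mathbb E\max_j|M_j|^{2k}$ and $\mathbb E(\sum_j|M_j-M_{j-1}|^2)^k$ agree up to factors depending only on $k$ and $K$.
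- **Ahlswede & Gács (1976).** The KL contraction coefficient of a finite channel is the supremum, over input laws, of the squared maximal correlation between input and output.

In the infinite $d$-regular tree, fix a vertex $o$ and an edge $e$ at $o$. For a vertex or edge $c$, let $B_h(c)$ be the set of vertices within distance $h$ of $c$. A *process* is an automorphism-invariant random family $Y_x=(\sigma_x,\xi_x)$, with labels $\sigma_x\in[K]$ and marks $\xi_x$ in any finite set. Given $R>L$, define
$$\operatorname{adv}=\mathbb E\max_s\mathbb P(\sigma_o=s\mid\xi_{B_L(o)})-\tfrac1K,\qquad D=\mathrm{KL}(\mathrm{Law}(\sigma_e)\,\|\,P/K),$$
$$\Sigma=H(Y_{B_R(o)})-\tfrac d2H(Y_{B_{R-1}(e)}),\qquad \delta=H(\xi_o)+\tfrac d2\big(H(\sigma_e)+D\big)-bH(\sigma_o)-\Sigma.$$
The *cost* $\delta$ is nonnegative by Lemma 2(i). It vanishes when $\sigma$ is the Markov chain with kernel $P$ and the marks are i.i.d. and independent of $\sigma$.

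## B.1 FROM THE GRAPH TO THE TREE

**Lemma 1.** *Fix $L\ge1$, $R=2L$ and $t\ge0$. Let $\Phi$ be the supremum of $t\operatorname{adv}-\delta$ over all processes. Then*
$$\max_f\ \ln\mathbb E\,e^{tn(\operatorname{acc}(f)-1/K)}\le n\Phi+o(n).$$

*Proof.* Implicit constants in this proof may depend on $d,P,L,t$, but not on $f$.

Let $\mu$ be a feasible empirical law of the label pair on an oriented edge, over a fixed finite label set, with marginal $\mu_1$. By Stirling's formula, the expected number of labelings of a uniform pairing that have this law is
$$\exp\big(n[\tfrac d2H(\mu)-bH(\mu_1)]+O(\ln n)\big).\tag{3}$$
Let $\mathbb P_0$ be the law of a uniform pairing with independent uniform labels. By (3), the support of the block model has $\mathbb P_0$-probability $e^{-ndJ/2+o(n)}$, where $J=\frac1K\sum_{s,s'}P(s,s')\ln(KP(s,s'))$.

For $\omega=(G,\sigma)$ with label frequencies $p$, and with $f_v$ the prediction at $v$, set
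$$g_v=t\big(\mathbf 1\{f_v=\sigma_v\}-\tfrac1K\big)+\tfrac12\sum_{u\sim v}\ln(KP(\sigma_v,\sigma_u)),\qquad\mathcal H(\omega)=\sum_vg_v-dKn|p-\pi|^2.$$
On that support, $\mathcal H=tn(\operatorname{acc}(f)-1/K)+ndJ/2+O(1)$. The expectation in the lemma is therefore at most $e^{o(n)}Z_n$, where $Z_n=\max_f\mathbb E_0e^{\mathcal H}$. It suffices to prove
$$\ln Z_n-\ln Z_{n-2}\le2\Phi+o(1).\tag{4}$$
Fix a maximizing $f$, and draw $\omega$ with density $e^{\mathcal H}/Z_n$ relative to $\mathbb P_0$.

**Step 1: pinning.** Cover $G$ by the tree at random. Send $o$ to a uniform node, and successively match the child edges of each tree vertex uniformly to the remaining half-edges of its image. Pulling back labels and indices gives a process. Let $X_1,X_2,\dots$ be its restrictions to $B_R(o)$ under independent coverings of the same $\omega$.

By exchangeability, the quantities $I(X_{j+1};X_{j+2}\mid p,X_1,\dots,X_j)$ telescope, with sum at most $H(X_1)=O(\ln n)$. Choose $j\le\sqrt n$ for which this quantity is $O(n^{-1/2}\ln n)$. Put $W=(p,X_1,\dots,X_j)$, $X=X_{j+1}$ and $X'=X_{j+2}$.

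Call $(X,X')$ *good* if all its indices are distinct and none occurs in $W$. Exchanging two half-edges changes $\mathcal H$ by $O(1)$. Hence any $k=O(1)$ specified pairs are present with probability $O(n^{-k})$, and the expected number of cycles of length at most $2R$ is $O(1)$. So $(X,X')$ is good with probability $1-O(n^{-1/2})$.

Write $\approx$ for $\ell^1$ distance $O(n^{-1/5})$. By Pinsker's and Markov's inequalities, the following holds with probability $1-o(1)$ over $W$. Conditionally on $W$, goodness fails with probability $O(n^{-1/5})$, and $\mathrm{Law}(X,X')\approx S\otimes S$, where $S=\mathrm{Law}(X)$. In Steps 2 and 3 we condition on such a $W$. The covering still defines a process, and $\sigma_o$ has law $p$.

**Step 2: factorization.** Write $X=(\xi_o,\sigma_o,T_1,\dots,T_d)$, where the $T_i$ are the branches, each of depth $R-1$. Define
$$\Gamma_o=\sum_{x\in B_L(o)}g_x-dK\big(2\langle p-\pi,\mathbf 1_{\sigma_o}-\pi\rangle-|p-\pi|^2\big),\qquad\Gamma_e=\sum_{x\in B_{L-1}(e)}g_x.$$
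These are bounded functions of $Y_{B_R(o)}$ and $Y_{B_{R-1}(e)}$ respectively.

On the good event, we may exchange the two root labels. We may also exchange $T_i$ and $T_i'$ by switching two edges. Each operation is an involution on configurations equipped with their sampled balls. It preserves $W$ and goodness, and it changes $\mathcal H$ by exactly the change in $\Gamma_o(X)+\Gamma_o(X')$.

Let $\tilde S=e^{-\Gamma_o}S/z_o$, where $z_o$ normalizes. It follows that $\tilde S\otimes\tilde S$ is invariant, up to $\approx$, under each exchange. Integrating out the second copy shows that the exchanged coordinate is approximately independent of the others under $\tilde S$. Hence
$$S\approx z_o\,e^{\Gamma_o}\,\rho_1\otimes\rho_2\otimes\mu^{\otimes d},\tag{5}$$
where $\rho_1,\rho_2,\mu$ are the marginals of $\xi_o,\sigma_o,T_i$ under $\tilde S$.

Let $e$ lead to $T_1$, and let $S_e$ be the joint law of the two halves of $Y_{B_{R-1}(e)}$. The difference $\Gamma_o-\Gamma_e$ does not depend on $T_1$. So (5) gives $e^{-\Gamma_e}S_e\approx\mu\otimes\mu'$ for some measure $\mu'$. The left side is symmetric in the two halves, and therefore
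$$S_e\approx z_e\,e^{\Gamma_e}\,\mu\otimes\mu.\tag{6}$$
Both $z_o$ and $z_e$ are bounded away from $0$ and $\infty$.

**Step 3: entropy.** Taking entropies in (5) and (6) gives
$$H(S)=-\ln z_o-\mathbb E\Gamma_o-\mathbb E\ln[\rho_1(\xi_o)\rho_2(\sigma_o)]-d\,\mathbb E\ln\mu(T_1)+o(1),$$
$$H(S_e)=-\ln z_e-\mathbb E\Gamma_e-2\,\mathbb E\ln\mu(T_1)+o(1).$$
To justify this, note that the alphabets have size $n^{O(1)}$, so $\approx$ preserves entropy up to $o(1)$. It also preserves the expected logarithms. Indeed, on either side of (5) or (6), each coordinate marginal is at most a constant times the corresponding $\rho_1$, $\rho_2$ or $\mu$. Atoms of mass below a sufficiently small power $n^{-C}$ thus contribute $o(1)$, and the other logarithms are $O(\ln n)$.

Cross-entropy is at least entropy. Also $|B_L(o)|-\frac d2|B_{L-1}(e)|=1$. Consequently,
$$\tfrac d2\ln z_e-\ln z_o\le\Sigma-H(\xi_o)-H(\sigma_o)+\mathbb Eg_o-dK|p-\pi|^2+o(1).$$
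Now $\mathbb Eg_o\le t\operatorname{adv}+d\ln K-\frac d2(H(\sigma_e)+D)$ and $\ln K-H(\sigma_o)\le K|p-\pi|^2$. Thus
$$\tfrac d2\ln z_e-\ln z_o\le t\operatorname{adv}-\delta+o(1)\le\Phi+o(1).\tag{7}$$

**Step 4: removal.** On the good event, delete the two roots and join $T_i$ to $T_i'$ for each $i$. Call the result $\omega^-$. Expanding the quadratic term of $\mathcal H$ gives
$$\mathcal H(\omega^-)-\mathcal H(\omega)=-\Gamma_o(X)-\Gamma_o(X')+\sum_i\Gamma_e(T_i,T_i')+O(1/n).$$
Fix two distinct roots and orders of their half-edges. Under $\mathbb P_0$, conditionally on no two of these half-edges being paired, $\omega^-$ is uniform on the remaining nodes. The restriction of $f$ is a rule on those nodes. Therefore
$$\frac{Z_{n-2}}{Z_n}\ge\mathbb E\big[\mathbf 1_{\rm good}\,e^{\mathcal H(\omega^-)-\mathcal H(\omega)}\big].$$
For the values of $W$ selected in Step 1, (5) and (6) show that the conditional expectation is $z_o^2z_e^{-d}+o(1)$. Now (7) yields (4). ∎

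## B.2 ENTROPY ESTIMATES ON THE TREE

From now on, constants do not depend on the process, $L$ or $R$.

Give the vertices i.i.d. uniform stamps $\tau_x\in(0,1)$, independent of the process. A vertex or edge $c$ *reads* the marks in increasing order of $\operatorname{dist}(x,c)+\tau_x$. Let $A_c(x)$ be the set it reads before $x$. Entropies and posteriors are conditioned on the stamps.

For an edge $vw$, say that $x$ is *behind $v$* if it is closer to $v$ than to $w$. In that case $A_v(x)\subseteq A_{vw}(x)\subseteq A_w(x)$. For such an $x$ at distance $i$ from $v$, put
$$a_i=H(\xi_x\mid\sigma_v,\xi_{A_v(x)}),\qquad\varepsilon_i=a_i-H(\xi_x\mid\sigma_v,\sigma_w,\xi_{A_{vw}(x)})\ge0,\qquad\bar\varepsilon=d\sum_{i<R}b^i\varepsilon_i.$$
We repeatedly use the following identity, valid for any numbers $c_i$:
$$d\sum_{i=0}^hb^ic_i=c_0+b\sum_{x\in B_h(o)}c_{\operatorname{dist}(x,o)}.\tag{8}$$

Write $\sigma_\star=\sigma_{B_1(o)}$. Define a comparison law $\mathbb Q_o$ for $(\sigma_\star,\xi_{B_R(o)})$ as follows.

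1. Draw $\sigma_\star$ with probability $\frac1K\prod_{v\sim o}P(\sigma_o,\sigma_v)$.
2. Draw $\xi_o$ independently from its true marginal.
3. Proceed in the reading order of $o$. For $x$ behind the neighbor $v$, draw $\xi_x$ from its true conditional law $\kappa_x(\cdot\mid\sigma_v,\xi_{A_v(x)})$. On null conditioning events, use the marginal law.

The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q_o)=D_\star+I(\sigma_\star;\xi_o)+\sum_{x\ne o}k_x,\qquad k_x=I(\xi_x;\sigma_\star,\xi_{A_o(x)}\mid\sigma_v,\xi_{A_v(x)}),\tag{9}$$
where $D_\star$ is the divergence between the two laws of $\sigma_\star$. Let $I_h=I(\sigma_o;\xi_{B_h(o)})$, and let $\bar p$ be the law of $\sigma_o$.

**Lemma 2.** *Every process satisfies the following.*

*(i) $I_0+\bar\varepsilon+\frac d2D\le\delta$.*

*(ii) $\mathrm{KL}(\mathbb P\|\mathbb Q_o)\le2\delta$.*

*(iii) $D_\star+I(\sigma_\star;\xi_{B_{h+1}(o)})\le bI_h+3\delta$ for $h<R$.*

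*(iv) Let $\alpha_v\in\{0,1\}$ be an equivariant function of $(\xi,\tau)_{B_{R-1}(v)}$, with mean $a\in(0,1/6]$. If $\min\bar p\ge1/(2K)$, then for adjacent $v,w$,*
$$\tfrac d2\,\mathbb P(\alpha_v=\alpha_w=1)\le a+\frac{\delta+Ca}{\ln(1/a)}.$$

*Proof.* Put
$$H_V=H(\sigma_o,\xi_{B_{R-1}(o)}),\quad H_E=H(\sigma_e,\xi_{B_{R-1}(e)}),\quad H_S=H(\sigma_\star,\xi_{B_R(o)}).$$
Expand $H(Y_{B_R(o)})-H_S$ and $H(Y_{B_{R-1}(e)})-H_E$ by revealing the remaining labels in the reading orders of $o$ and $e$. The first sum runs over $d$ branches and the second over two. Corresponding terms have more conditioning in the first sum. Hence $\Sigma\le H_S-\frac d2H_E$.

Conditional subadditivity gives $H_S\le H_V+d(H_E-H_V)$. The chain rule gives
$$H_V=H(\sigma_o)+\sum_{x\in B_{R-1}(o)}a_{\operatorname{dist}(x,o)},\qquad H_E=H(\sigma_e)+2\sum_{i<R}b^i(a_i-\varepsilon_i).$$
By (8),
$$\Sigma\le\tfrac d2H_E-bH_V=\tfrac d2H(\sigma_e)-bH(\sigma_o)+a_0-\bar\varepsilon.$$
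Since $a_0=H(\xi_o)-I_0$, this is (i).

For (ii), compute directly that
$$\mathrm{KL}(\mathbb P\|\mathbb Q_o)=-H_S+d(H(\sigma_e)+D)-b\ln K+H(\xi_o)+d\sum_{i<R}b^ia_i.$$
Insert $H_S\ge\Sigma+\frac d2H_E$ and $\ln K\ge H(\sigma_o)$. The result is at most $\delta+\frac d2D+\bar\varepsilon\le2\delta$.

For (iii), each $x$ behind a neighbor $v$ of $o$ satisfies
$$I(\sigma_\star;\xi_x\mid\xi_{A_o(x)})\le I(\sigma_v;\xi_x\mid\xi_{A_v(x)})+k_x.$$
By (8), the first terms on the right sum over $B_{h+1}(o)\setminus\{o\}$ to $bI_h+I_0$. Now apply (9), (i) and (ii).

For (iv), treat $\xi'=(\xi,\tau)$ as the marks and read them with fresh stamps. The numbers $\varepsilon_i$, being conditional mutual informations, are unchanged. For $x$ behind $v$ at distance $i$, let $c_i=I(\alpha_v;\xi_x'\mid\sigma_v,\xi'_{A_v(x)})$. The chain rule gives
$$I(\alpha_v,\alpha_w;\xi_x'\mid\sigma_v,\sigma_w,\xi'_{A_{vw}(x)})\ge c_i-\varepsilon_i.$$
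Summing over $x$ and using (8), we obtain $\frac d2H(\alpha_e\mid\sigma_e)\ge bH(\alpha_o\mid\sigma_o)-\delta$, with no conditioning on the original stamps.

Since $\mathbb P(\alpha_o=1\mid\sigma_o)\le2Ka$, we have $H(\alpha_o\mid\sigma_o)\ge a\ln\frac1{2Ka}$. Cross-entropy against $(1-3a,a,a,a)$ gives
$$H(\alpha_e)\le\big(2a-\mathbb P(\alpha_v=\alpha_w=1)\big)\ln(1/a)+6a.$$
Combining these three inequalities proves (iv). ∎

At every stage of the reading, the $\mathbb Q_o$-posterior of $\sigma_\star$ is proportional to
$$\prod_{v\sim o}P(\sigma_o,\sigma_v)\,m_{v\to o}(\sigma_v),\tag{10}$$
where $m_{v\to o}$ is the product of the likelihoods $\kappa_x$ of the marks read so far behind $v$.

The next two subsections prove the main estimate.

**Lemma 3.** *For $\vartheta$ as in Theorem 1, every process satisfies $\operatorname{adv}\le C\,\mathcal I_L(\vartheta)\sqrt\delta$.*

## B.3 PROOF OF LEMMA 3 FOR TWO CLASSES

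Consider a $2\times2$ probability table with diagonal product $A$ and off-diagonal product $B$. By Cauchy–Schwarz, the product of its row sums and the product of its column sums are each at least $(\sqrt A+\sqrt B)^2$. Its correlation therefore has modulus at most $|\sqrt A-\sqrt B|/(\sqrt A+\sqrt B)$. This equals $\lambda$ for any positive rescaling of the rows and columns of $P$.

By (10) and the Ahlswede–Gács theorem, the $\mathbb Q_o$-posterior channel from $\sigma_v$ to $\sigma_o$ always contracts KL by $\lambda^2$. Under $\mathbb Q_o$, given the past, a mark behind $v$ depends on $\sigma_\star$ only through $\sigma_v$. Summing over the marks $\xi=\xi_{B_{h+1}(o)}$ gives
$$I_{\mathbb Q_o}(\sigma_o;\xi)\le\lambda^2I_{\mathbb Q_o}(\sigma_\star;\xi).\tag{11}$$

To transfer this to $\mathbb P$, fix a positive probability vector $q$. For nonnegative $z$, set
$$\psi(z)=\sum_sz_s\ln\frac{z_s}{q_s\|z\|_1}.$$
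In the coordinates $\sqrt{z_s}$, its squared gradient is $4\sum_sz_s\ln^2\frac{z_s}{q_s\|z\|_1}$. This is at most $C_q\psi(z)$, by Pinsker's inequality and the bound $u\ln^2(u/q_s)\le C_q(u-q_s)^2$ on $[0,1]$. So $\sqrt\psi$ is Lipschitz in these coordinates.

By Minkowski's inequality, $(\mathbb E\,\mathrm{KL}(\text{posterior}\,\|\,q))^{1/2}$ is therefore Lipschitz in the joint law with respect to Hellinger distance. The constant does not depend on the observation alphabet. By Lemma 2(ii), this quantity changes by at most $C\sqrt\delta$ between $\mathbb P$ and $\mathbb Q_o$.

Apply this to $\sigma_o$ and to $\sigma_\star$, taking for $q$ their laws under $\mathbb Q_o$. With (11) and Lemma 2(iii), we get
$$\sqrt{I_{h+1}}\le\lambda\sqrt{bI_h+3\delta}+C\sqrt\delta\le\sqrt{\theta I_h}+C'\sqrt\delta.$$
Since $I_0\le\delta$, it follows that $\sqrt{I_L}\le C\,\mathcal I_L(\theta)\sqrt\delta$. Pinsker's inequality gives $\operatorname{adv}\le\sqrt{I_L+D}$, which finishes the proof. ∎

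## B.4 PROOF OF LEMMA 3 FOR ANY NUMBER OF CLASSES

For $K>2$, contraction by $\lambda^2$ can fail when posteriors are far from uniform. We show that such posteriors carry a negligible share of the information.

Let $\chi_h=\mathbb E|\mathbb P(\sigma_o=\cdot\mid\xi_{B_h(o)})-\bar p|^2$. In Lemmas 4 and 5, consider any sequence of processes, radii $R$ and depths $1\le h<R$ along which
$$0<\chi:=\chi_h\to0,\qquad\delta=o(\chi).\tag{12}$$
By Lemma 2(i), $\bar p\to\pi$.

For $x\in B_h(v)$, let $p_v^-(x)$ and $p_v^+(x)$ be the true posteriors of $\sigma_v$ just before and just after $v$ reads $\xi_x$. Define
$$\Delta_v(x)=p_v^+(x)-p_v^-(x),\qquad\ell_v(x)=p_v^+(x)/p_v^-(x),\qquad V_v=\sum_{x\in B_h(v)}|\Delta_v(x)|^2.$$
The ratio is coordinatewise, with $0/0=1$. The posteriors form a bounded martingale. Orthogonality, BDG with Doob's inequality, and Lemma 2(i) give
$$\mathbb EV_v=\chi,\qquad\mathbb EV_v^k\le C_k\chi,\qquad\mathbb E|\Delta_v(v)|^2\le2\delta.\tag{13}$$
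In particular, by Cauchy–Schwarz, an event of probability $o(\chi)$ contributes $o(\chi)$ to each moment of $V_v$.

**Lemma 4 (No concentration).** *Under (12), $\mathbb EV_o^2=o(\chi)$.*

*Proof.* **Step 1: regular vertices.** Choose $\zeta\to0$ with $\delta/\zeta^2=o(\chi)$. Call $w$ *regular* if the $\mathbb P$- and $\mathbb Q_w$-posteriors of $\sigma_{B_1(w)}$ stay within $\ell^1$ distance $\zeta$ while $w$ reads $B_h(w)$. Stop the reading at the first violation. Lemma 2(ii), data processing and Pinsker's inequality give
$$\mathbb P(w\text{ is irregular})\le4\delta/\zeta^2=o(\chi).$$
Let $p_*=\min P$. By (10), the $\mathbb Q_w$-posterior of $\sigma_w$ has entries at least $p_*^d/K$. Far enough along the sequence, all true posteriors at a regular vertex thus have entries at least $p_*^d/(2K)$.

**Step 2: crossing an edge.** Let $v\sim w$, and let $x\in B_h(w)$ be behind $v$. Put
$$Q(s',s)=\mathbb P(\sigma_v=s\mid\sigma_w=s',\xi_{A_w(x)}).$$
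Let $\tilde p$ be the normalized coordinatewise product of $p_w^-(x)$ and $Q\ell_v(x)$. This is the posterior of $\sigma_w$ that results if the past has its true law and $\xi_x$ is then drawn from $\kappa_x$. Hence $\mathbb E\,\mathrm{KL}(p_w^+(x)\|\tilde p)\le k_x$, with $k_x$ as in (9) centered at $w$. The errors $r(x)=|p_w^+(x)-\tilde p|$ therefore satisfy
$$\sum_x\mathbb E\,r(x)^2\le4\delta.\tag{14}$$

Suppose that $v$ and $w$ are regular. By (10), uniformly,
$$Q(s',s)=\frac{P(s',s)m_{v\to w}(s)}{(Pm_{v\to w})(s')}+o(1).\tag{15}$$
Every row of the fraction dominates $p_*m_{v\to w}/\|m_{v\to w}\|_1$. So any two rows of $Q$ are within total variation distance $\eta:=1-p_*/2$.

Writing $\operatorname{osc}\ell=\max\ell/\min\ell-1$, we get $\operatorname{osc}(Q\ell)\le\eta\operatorname{osc}\ell$. All the posteriors involved, including $\tilde p$, are bounded below. Thus $\operatorname{osc}\ell_w(x)\le\eta\operatorname{osc}\ell_v(x)+Cr(x)$, and so
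$$(\operatorname{osc}\ell_w(x))^2\le\eta(\operatorname{osc}\ell_v(x))^2+Cr(x)^2.\tag{16}$$
At a regular vertex, $\operatorname{osc}\ell_w(x)$ and $|\Delta_w(x)|$ agree up to constant factors.

**Step 3: flows.** Define
$$y_{v\to w}=\mathbf 1\{w\text{ regular}\}\sum_{x\in B_h(w)\text{ behind }v}(\operatorname{osc}\ell_w(x))^2,\qquad y_w=\sum_{v\sim w}y_{v\to w}.$$
Then $\mathbb Ey_w^k\le C_k\chi$. Summing (16) gives
$$y_{v\to w}\le\eta\,(y_v-y_{w\to v})+z_{v\to w},\qquad z_{v\to w}\ge0,\quad\mathbb Ez_{v\to w}=o(\chi).\tag{17}$$
Here $z$ absorbs the errors (14), the term $x=v$, and the event that $v$ is irregular. The last two are controlled by (13).

Order the vertices by $y_v$, breaking ties by stamps. On the edge $e$, let $y_-\le y_+$ be the endpoint values. Let $y^\uparrow$ be the flow into the upper endpoint and $y^\downarrow$ the flow into the lower one. Let $z$ be the sum of the two errors. By (17),
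$$y^\uparrow/\eta+y^\downarrow\le y_-+z/\eta.\tag{18}$$

Fix $t>0$, and put $a(t)=\mathbb P(y_o>t)\le C\chi/t$. Lemma 2(iv) gives, uniformly in $u\ge t$,
$$\tfrac d2\,\mathbb P(y_->u)\le a(u)+o(\chi).\tag{19}$$
Integrate over $u\in[t,B]$, and bound the tail beyond $B$ by $C\chi/B$. Since $B$ is arbitrary,
$$\tfrac d2\,\mathbb E[y_-;\,y_->t]\le\mathbb E[y_o;\,y_o>t]+o(\chi).\tag{20}$$

**Step 4: upward flow is negligible.** Let $U(t)=\mathbb E[y^\uparrow;\,y_->t]$ and $U^+(t)=\mathbb E[y^\uparrow;\,y_+>t]$. By invariance,
$$\mathbb E[y_o;\,y_o>t]=\tfrac d2\big(U^+(t)+\mathbb E[y^\downarrow;\,y_->t]\big).$$
Substituting (18) and then (20) yields
$$U(t)\le\eta\,U^+(t)+o(\chi).$$
For $0<t'<t$, split according to whether $y_->t'$. Since $y^\uparrow\le y_-+z$,
$$U^+(t)\le U(t')+2t'a(t)+o(\chi).$$
Let $u_*=\sup_{t>0}\limsup U(t)/\chi$, which is finite. Letting $t'\to0$ shows that $\limsup U^+(t)/\chi\le u_*$. Hence $u_*\le\eta u_*$, so $u_*=0$. Therefore $U^+(t)=o(\chi)$ for every $t>0$.

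**Step 5: downward flow decays.** Let $N$ be the number of neighbors above $o$. If $N=0$, all of $y_o$ is upward flow. Step 4 then gives $\mathbb P(N=0,\,y_o>t)=o(\chi)$. Inequality (19) says that $\mathbb E[N-1;\,y_o>t]\le o(\chi)$. So $\mathbb P(N\ge2,\,y_o>t)=o(\chi)$ as well.

Thus, outside an event of probability $o(\chi)$, a vertex $o$ with $y_o>t$ has exactly one upper neighbor $w$. By Markov's inequality, we may also assume that its incoming upward flow plus $z_{w\to o}$ is at most $(1-\sqrt\eta)t$. Then (17) forces $y_w>t/\sqrt\eta$. Consequently,
$$a(t)\le d\,a(t/\sqrt\eta)+o(\chi).$$
Iterating $j$ times gives $\limsup a(t)/\chi\le C_kt^{-k}(d\eta^{k/2})^j$. Choose $k$ with $d\eta^{k/2}<1$ and let $j\to\infty$. We obtain $a(t)=o(\chi)$.

It follows that $\mathbb Ey_o^2\le Ct\chi+o(\chi)$ for every $t$, so $\mathbb Ey_o^2=o(\chi)$. At a regular vertex, $V_o\le Cy_o+|\Delta_o(o)|^2$. The lemma now follows from (13). ∎

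**Lemma 5 (One hop).** *Under (12), $\chi_h\le\theta\chi_{h-1}+o(\chi_h)$.*

*Proof.* Fix a small $\gamma>0$. Call $v\to w$ *calm* if the following hold:

- both vertices are regular;
- their posteriors stay within $\gamma$ of $\pi$;
- the running product of the $\ell_v(x)$, over $x$ behind $v$, stays within $\gamma$ of $\mathbf 1$.

The running product is a martingale in the reading of $v$. Until it or the posterior at $v$ leaves its allowed range, its increments are at most $C|\Delta_v(x)|$. BDG for fourth moments and Lemma 4 therefore give
$$\mathbb P(\text{not calm})\le C\gamma^{-4}\,\mathbb EV_o^2+o(\chi)=o(\chi).$$

On a calm edge, $m_{v\to w}$ is proportional to that running product. So (15) gives $Q=P+O(\gamma)$. Also $\ell_v=\mathbf 1+K\Delta_v+O(\gamma|\Delta_v|)$. Since $Q\mathbf 1=\mathbf 1$ and the entries of $P\Delta_v$ sum to zero,
$$\tilde p-p_w^-=P\Delta_v+O(\gamma|\Delta_v|).$$
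As $\Delta_v\perp\mathbf 1$, this gives $|\Delta_w(x)|\le(\lambda+C\gamma)|\Delta_v(x)|+r(x)$.

Square, take expectations, and sum over $v\sim w$ and $x\in B_h(w)$ behind $v$. By (8), the terms $\mathbb E|\Delta_v(x)|^2$ sum to $b\chi_{h-1}+\chi_0$. By (13) and (14), the non-calm edges, the errors $r(x)$ and the term $x=w$ contribute $o(\chi)$. Hence
$$\chi_h\le b(\lambda+C\gamma)^2\chi_{h-1}+o(\chi).$$
Let $\gamma\to0$, using $\chi_{h-1}\le\chi$. ∎

*Proof of Lemma 3.* Fix $\vartheta>\theta$. There is $c\in(0,1/2]$ such that, for every process and every $1\le h<R$,
$$\chi_h\le c\quad\Longrightarrow\quad\chi_h\le\vartheta\chi_{h-1}+\delta/c.\tag{21}$$
Otherwise, counterexamples with $c\to0$ would satisfy (12) and $\chi_h>\vartheta\chi_{h-1}$, contradicting Lemma 5.

Put $s_h=\sum_{r\le h}\vartheta^r$, and suppose that $\delta s_L\le c'$ for a sufficiently small constant $c'$. Then $\min\bar p\ge1/(2K)$, so $\chi_h/2\le I_h\le2K\chi_h$. Lemma 2(iii) gives the crude bound $\chi_h\le C(\chi_{h-1}+\delta)$.

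We show by induction that $\chi_h\le\delta s_h/c$ for $h\le L$. This holds for $h=0$. Given the claim for $h-1$, the crude bound and the choice of $c'$ give $\chi_h\le c$. Then (21) gives the claim for $h$. Therefore
$$\operatorname{adv}\le\sqrt{\chi_L}+|\bar p-\pi|\le C\sqrt{\delta s_L}.$$
If $\delta s_L>c'$, the resulting bound holds trivially after enlarging $C$. Finally, $\sqrt{s_L}\le\mathcal I_L(\vartheta)$. ∎

## B.5 PROOF OF THEOREM 1

Let $\Lambda=C^2\mathcal I_L(\vartheta)^2$, with $C$ from Lemma 3. Then $\Phi\le t^2\Lambda/4$. By Lemma 1 and Chernoff's bound, for each fixed $a\ge0$,
$$\max_f\mathbb P\big(\operatorname{acc}(f)-1/K\ge a\big)\le e^{-na^2/\Lambda+o(n)}.$$
Summing over an arbitrarily fine fixed grid of values $a\in[0,1]$ gives
$$\max_f\mathbb E\,e^{\phi(f)}\le e^{o(n)},\qquad\phi(f)=n\big(\operatorname{acc}(f)-1/K\big)_+^2/\Lambda.\tag{22}$$

The rest is the usual PAC-Bayesian argument (McAllester, 1999). By Markov's inequality, $\mathbb E_{\Pi_0}e^\phi\le e^{o(n)}/\beta$ with probability at least $1-\beta$. Change of measure gives, for every $\Pi$,
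$$\mathbb E_\Pi\phi\le\mathrm{KL}(\Pi\|\Pi_0)+\ln(1/\beta)+o(n).$$
Jensen's inequality yields (1). Changing measure from the joint law of $F$ and $(G,\sigma)$ to the product of their marginals gives $\mathbb E\phi(F)\le I(F;G,\sigma)+o(n)$, and hence (2). ∎

# C PROOFS IN SECTION 3

## C.1 PROOF OF THEOREM 2

Apply (2) to the best rule in $\mathcal F_n$. This gives
$$\delta^*(L,\epsilon)\ge c\,\epsilon^2/\mathcal I_L(\vartheta)^2.$$
If $\theta<1$, take $\vartheta\in(\theta,1)$, so that $\mathcal I_L(\vartheta)$ is bounded. If $\theta>1$, take $\vartheta$ arbitrarily close to $\theta$, or equal to it when $K=2$. This proves all the lower bounds.

For the upper bound in (a), consider a uniformly random table of $n$ predictions. It has accuracy at least $1/K+\epsilon$ with probability $e^{-nk+o(n)}$, where $k=O(\epsilon^2)$ is the divergence of Bernoulli$(1/K+\epsilon)$ from Bernoulli$(1/K)$. A family of $\lceil e^{2nk}\rceil$ independent tables contains such a table with probability $1-o(1)$. Some fixed family therefore does as well.

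For (b), let $\rho=\theta^{-L}$ and store the labels of $\lceil\rho n\rceil$ fixed nodes. The labels in a random view converge in law to the Markov chain with kernel $P$, each revealed independently with probability $\rho$.

Let $\varphi$ be an eigenvector of $P$ whose eigenvalue has modulus $\lambda$, with mean $0$ and variance $1$ under $\pi$. Put $N=db^{L-1}$. Let $S$ be $(\rho N)^{-1/2}$ times the sum of $\varphi(\sigma_x)$ over revealed $x$ at distance $L$. Then
$$|\mathbb E\varphi(\sigma_o)S|=\sqrt{\rho N}\,\lambda^L\ge1,\qquad\mathbb ES^2\le1+\rho\sum_{k=1}^Lb^k\lambda^{2k}\le\frac{2\theta}{\theta-1}.$$
Let $p$ be the posterior of $\sigma_o$ given $S$. Cauchy–Schwarz gives $K\,\mathbb E|p-\pi|^2\ge(\theta-1)/(2\theta)$. Also $\max_sp_s-1/K\ge|p-\pi|^2$. Predicting the posterior mode thus has advantage at least $\epsilon_0=(\theta-1)/(2K\theta)$, using $\theta^{-L}\log_2K$ bits per node. ∎

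## C.2 PROOF OF PROPOSITION 1

We use a first-moment argument, as Banks et al. (2016) do for Poisson degrees. Here $J=(\frac13+o(1))\ln K$ as $K\to\infty$. So $\gamma:=\frac d2J-\ln K>0$ for large $K$.

Consider labelings $\sigma'$ of $G$ with the prescribed class and edge counts. Apply (3) to $(\sigma,\sigma')$ and divide by the count for $\sigma$. The expected number of $\sigma'$ with a given joint empirical edge law is
$$\exp\big(n[\tfrac d2H(\sigma_e'\mid\sigma_e)-bH(\sigma_o'\mid\sigma_o)]+o(n)\big)\le\exp\big(n[bI(\sigma_o;\sigma_o')-\gamma]+o(n)\big).$$
There are polynomially many such laws. With high probability, every such $\sigma'$ therefore has empirical mutual information at least $\gamma/(2b)$ with $\sigma$.

Find one by exhaustive search, and assign each of its classes the most frequent training label in that class. Let $p$ be the empirical law of $\sigma_o$ given $\sigma'_o$. As $m\to\infty$, the advantage is at least
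$$\mathbb E|p-\pi|^2-o(1)\ge I(\sigma_o;\sigma_o')/K-o(1)\ge\gamma/(2bK)-o(1).$$
The lower bound for depth-$L$ rules is Theorem 2(a). ∎
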